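# Beyond Thresholds: A Polynomial-Time Approximation Scheme for the Decision Stage of AUC$_\mu$

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-classifier can be trained by maximizing AUC$_\mu$ and then tuning one additive threshold per class. We ask whether the second stage can be carried out efficiently, with a guarantee, for an arbitrary scoring function. The answer depends on the form of the output. Finding good thresholds is intractable: with $K$ classes, their best accuracy is NP-hard to approximate within $K^{1-\delta}$, even when AUC$_\mu=1$. Nearly matching their error is tractable. For every fixed $\gamma>0$, we learn in polynomial time a randomized decision function whose error is at most $1+\gamma$ times that of the best thresholds, plus $\varepsilon$. No assumption is made on the scores or the labels. The guarantee also holds against a stronger benchmark: the least fraction of the data whose removal makes AUC$_\mu$ equal to one. The exponent of the running time is $O(1/\sqrt\gamma)$, and under a standard assumption it must grow as $\gamma\to0$. The same method lowers the approximation ratio for sleeping experts with one correct action from $O(\log K)$ to $1+\gamma$.

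## Introduction

Ranking metrics are popular in imbalanced learning, but a deployed model must output a label. Gao et al. (2023) connect the two tasks through AUC$_\mu$ (Kleiman and Page 2019). They learn a scoring function with this metric, and then fit class-wise thresholds by gradient steps on a smoothed F1-metric. Their consistency and generalization results concern the first stage. We study the second:

> *If a scoring function admits good decisions, can we efficiently learn to make equally good ones?*

Existing methods do not settle this. Grid search over thresholds (Marchetti, Legnaro, and Guastavino 2025) takes time exponential in $K$. Efficient plug-in methods (Narasimhan et al. 2022; Devic et al. 2025) are built around class-probability estimates, which ranking scores need not be.

The closest assumption-free results concern *sleeping experts*, where a learner competes with the best fixed ranking of actions whose availability varies. Vanishing regret is efficiently achievable with two available actions per round (Hazan, Kale, and Shalev-Shwartz 2012). In general it is as hard as learning DNF formulas (Kanade and Steinke 2014). When exactly one of at most $K$ available actions is correct, as in classification, Emamjomeh-Zadeh et al. (2021) obtain the ratio $O(\log K)$. We know of no earlier polynomial-time method with ratio arbitrarily close to one, for that problem or for thresholds.

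Our starting point is that AUC$_\mu$ treats a decision as a tournament among the classes. Verifying that a class wins takes $K-1$ comparisons. However, given a forecast of the label, there is a constant-degree polynomial in the comparisons that bounds the indicator of winning from above and is tight enough on average. Such polynomials can be handled by linear online learning.

Our contributions are as follows.

- We show that threshold search is hard to approximate even after a perfect first stage.
- We give a polynomial-time approximation scheme for the error of the decision stage, with both a mistake bound and a generalization bound. This is the main result.
- We show that the exponent of any such scheme must depend on the ratio, under a random XOR assumption. We also identify an obstacle to replacing error by macro-F1.

## The Decision Stage of AUC$_\mu$

### Preliminary

**Notations** Examples $(x,y)$ come from an arbitrary distribution, with $y\in[K]$ and $K\ge2$. The scoring function $f:\mathcal X\to\mathbb R^K$ is fixed. Write $d_{ij}(x)=f^i(x)-f^j(x)$. The error of a possibly randomized classifier $g$ is $\operatorname{err}(g)=\mathbb P(g(x)\ne y)$. Balanced error is the special case in which the classes are sampled uniformly. Running times count arithmetic operations, including exponentials.

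**AUC$_\mu$** For $x$ of class $i$ and $x'$ of class $j\neq i$, let
$$\Delta margin=d_{ij}(x)-d_{ij}(x').$$
AUC$_\mu$ is the probability that this quantity is positive, with ties counted as one half, averaged over class pairs.

**Thresholds** For $\tau\in\mathbb R^K$, let $g_\tau(x)=\arg\max_i\,(f^i(x)+\tau_i)$. Ties in an argmax always go to the smaller index. Put $e_{\rm thr}=\inf_\tau\operatorname{err}(g_\tau)$.

### AUC$_\mu$ as a Benchmark

**Definition 1** (Pairwise rule). *Fix $\theta_{ij}\in[-\infty,\infty]$ for $i<j$. At $x$, class $i$ beats $j$ if $d_{ij}(x)\ge\theta_{ij}$, and otherwise $j$ beats $i$. The rule is correct on $(x,y)$ if $y$ beats every other class. Let $e_\mu$ be the infimum of its error over $\theta$.*

Taking $\theta_{ij}=\tau_j-\tau_i$ shows that $e_\mu\le e_{\rm thr}$.

**Proposition 1.** *Some pairwise rule is correct on all of a finite set of examples if and only if $\Delta margin>0$ for every two of them with different labels.*

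On a dataset, $e_\mu$ is therefore the least fraction of examples that must be removed to leave AUC$_\mu$ with no misordered or tied pair. All proofs are in the Appendices.

**Example 1.** *Let $x_i$ have label $i$, with $f(x_1)=(0,1,-2)$, $f(x_2)=(-2,0,1)$ and $f(x_3)=(1,-2,0)$. Every $\Delta margin$ equals $1$, so $e_\mu=0$. Perfect thresholds would need $\tau_1>\tau_2>\tau_3>\tau_1$, so $e_{\rm thr}>0$.*

### Hardness of Threshold Search

**Theorem 1** (Hardness after a Perfect First Stage). *Fix $\delta\in(0,1/2)$, and consider datasets with one example per class and AUC$_\mu=1$. It is NP-hard to distinguish the following cases:*

- *some thresholds have accuracy and macro-F1 at least $K^{-\delta}$;*
- *all thresholds have accuracy and macro-F1 at most $K^{-1+\delta}$.*

*Under the Unique Games Conjecture, the same holds with these two bounds replaced by $1-\delta$ and $\delta$.*

**Remark 1.** The second statement excludes every constant ratio for the error of thresholds. Fitting a pairwise rule helps only partly. By Proposition 1, this is a vertex cover problem on the pairs with $\Delta margin\le0$, so a maximal matching gives ratio $2$. Every graph arises in this way: take $f^i(x_i)=0$, and $f^j(x_i)=1$ on edges and $-1$ on non-edges. Vertex cover is NP-hard to approximate within any constant below $2$ (OpenAI 2026). To approach ratio one, we need a different kind of decision function.

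## Methodology

We first work online, in a model that contains both discretized pairwise rules and sleeping experts.

**Definition 2** (Duel sequence). *Round $t\le T$ presents at most $K$ candidates, together with vectors $\psi_{t,ij}\in\mathbb R^D$ of norm at most $1$ for all distinct candidates $i,j$. The learner predicts, and then sees the correct candidate $y_t$.*

*Fix $R\ge1$. A* referee *is a vector $a$ with $\|a\|\le R$ such that, in every round, the numbers $A_{ij}=\langle a,\psi_{t,ij}\rangle$ lie in $\{0,1\}$ and satisfy $A_{ij}+A_{ji}=1$. Here $A_{ij}=1$ means that $j$ beats $i$. The referee's loss $\ell_t^a$ is $0$ if $y_t$ beats all other candidates, and $1$ otherwise.*

For $\gamma\in(0,1]$, set
$$r=\lceil7/\sqrt\gamma\rceil,\qquad \beta=8/r^2,\qquad B=(7R)^{2r}.$$

### A Low-Degree Certificate

Fix a round and a *forecast* $p$, that is, a probability vector on the candidates. Let $m=\max_ip_i$. Let
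$$u_i=\sum_{j\ne i}p_jA_{ij}$$
be the forecast mass of the candidates that beat $i$. The winner has $u_i=0$. The next lemma, a weighted form of the inequality of Landau (1953), limits the mass of candidates that come close to winning.

**Lemma 1.** *For every $h\ge0$, we have $\sum_{i:\,u_i\le h}p_i\le m+2h$.*

We combine it with a polynomial that is sharply peaked at zero.

**Lemma 2** (Certificate). *There are vectors $\Psi_i(p)$ of norm at most $B$, determined by $p$ and the round's vectors $\psi_{t,ij}$, with the following property. Each referee $a$ has a vector $w_a$ of norm at most $1$, independent of the round and of $p$, such that the numbers $q_i=\langle w_a,\Psi_i(p)\rangle$ satisfy*
$$q_i\ge\mathbb I(i\text{ beats all other candidates}),\tag{1}$$
$$\sum_ip_iq_i\le1-(1-\beta)(1-m).\tag{2}$$
*Inner products between the vectors $\Psi$ can be computed in time $\operatorname{poly}(K,D,r)$.*

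**Remark 2.** If the label were drawn from $p$, predicting the mode of $p$ would have error $1-m$. By (1) and (2), every referee would have error at least $(1-\beta)(1-m)$. This argument uses only the mean of $\Psi_y(p)$, so the forecast needs to be accurate only in that one respect.

### Decision Function Learning

Set $J=\lceil5B^2T^2\ln K\rceil$, $\eta=\sqrt{8\ln K/J}\,/(3B)$ and $w_1=0$. Round $t$ proceeds as follows.

1. Start with the uniform forecast $p^1$. For $l=1,\dots,J$, let $b_l=\arg\max_ip_i^l$ and set
$$G_i^l=\langle w_t,\Psi_i(p^l)\rangle+(1-2\beta)\,\mathbb I(i\ne b_l),\qquad p_i^{l+1}\propto p_i^l\exp(\eta G_i^l).$$
2. Predict $b_l$ for a uniformly random $l\in[J]$.
3. After seeing $y_t$, form
$$z_t=\frac1J\sum_{l=1}^J\Big(\Psi_{y_t}(p^l)-\sum_ip_i^l\Psi_i(p^l)\Big).$$
Let $w_{t+1}$ be the projection of $w_t+\frac{\beta}{2B^2}z_t$ onto the unit ball.

**Theorem 2** (Mistake Bound). *Let $\ell_t$ be the probability that the prediction in round $t$ is wrong. For every duel sequence and every referee $a$,*
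$$\sum_{t=1}^T\ell_t\le(1+\gamma)\sum_{t=1}^T\ell_t^a+r^2B^2 .$$
*The running time is $\operatorname{poly}(T,K,D,B)$.*

**Corollary 1.** *Consider sleeping experts with $M\ge2$ actions and full feedback. Suppose that in each round one available action has loss $0$ and the others have loss $1$. If the best ranking has total loss $L^*$, the algorithm has expected loss at most $(1+\gamma)L^*+M^{O(1/\sqrt\gamma)}$. For fixed $\gamma$ it runs in polynomial time.*

**Remark 3.** Several ingredients come from earlier work.

- Forecasting so as to pass prescribed tests is defensive forecasting (Vovk, Takemura, and Shafer 2005). Gopalan et al. (2023) derive loss guarantees from such tests.
- Step 3 follows the reduction from approachability to online linear optimization (Abernethy, Bartlett, and Hazan 2011).
- Step 1 replaces a fixed point by a distribution over no-regret iterates, as in Zhang et al. (2025).
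- Polynomial approximation, including its one-sided form, is standard in agnostic learning (Kalai et al. 2008; Kanade and Thaler 2014).

Approximating the conjunction of $K-1$ comparisons uniformly takes degree of order $\sqrt K$. The new ingredient is Lemma 2, whose degree does not depend on $K$.

## Generalization Analysis

We now return to real-valued scores. One sample is used to discretize the differences $d_{ij}$. We run the algorithm on a second sample, and keep $w_t$ for a uniformly random round $t$. Steps 1 and 2 with this vector define the decision function $\hat g$, which sees $x$ only through the differences $d_{ij}(x)$.

**Theorem 3** (Approximation Scheme for the Decision Stage). *For all $\gamma,\varepsilon\in(0,1]$, every distribution and every scoring function, the learner uses*
$$N=\frac1\varepsilon\Big(K\log\frac e\varepsilon\Big)^{O(1/\sqrt\gamma)}$$
*independent examples and achieves*
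$$\mathbb E\operatorname{err}(\hat g)\le(1+\gamma)\,e_\mu+\varepsilon\le(1+\gamma)\,e_{\rm thr}+\varepsilon .$$
*Training and prediction take time $\operatorname{poly}(N)$.*

**Remark 4.** There is no conflict with Theorem 1. The learner never finds the rule it competes with, and it does not estimate that rule's error.

## Limits of the Scheme

We next ask whether the dependence on $\gamma$ is necessary. The tool is a reduction in the spirit of Kanade and Steinke (2014). For $U\subseteq[n]$, the *disjunction* $U$ maps a set $S\subseteq[n]$ to $\mathbb I(S\cap U\ne\emptyset)$.

**Lemma 3.** *Suppose that a learner for $n+1$ classes always achieves expected error at most $e_{\rm thr}+\xi$. Then, for any distribution of binary-labeled $k$-subsets of $[n]$, one can achieve expected error within $k\xi$ of the best disjunction. The expected number of examples grows by a factor of at most $k$.*

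A *planted $k$-XOR equation* for $z\in\{\pm1\}^n$ consists of $k$ distinct random indices and a sign $\sigma$. With probability $3/4$, the sign equals the product of the indexed entries of $z$.

**Assumption 1.** *There is $c>0$ such that, for every $k\ge3$, no polynomial-time algorithm distinguishes with constant advantage between $n^{ck}$ independent planted equations for a uniform $z$ and $n^{ck}$ equations with uniform signs.*

This is the sparse noisy-parity assumption (Alekhnovich 2003). Sum-of-squares lower bounds support it for every $c<1/2$ (Kothari et al. 2017). Its use below follows the approach of Daniely, Linial, and Shalev-Shwartz (2014).

**Theorem 4** (The Exponent Must Grow). *Under Assumption 1, fix $k\ge3$ and $\gamma,\varepsilon\le2^{-k}/(16k)$. No learner with polynomial training and prediction time achieves expected error $(1+\gamma)e_{\rm thr}+\varepsilon$ on all distributions from $o(K^{ck})$ examples.*

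**Remark 5.** For $\varepsilon=\gamma$, the best exponent thus lies between $\Omega(\log(1/\gamma))$ and $O(\gamma^{-1/2})$. We do not close this gap. Applying Lemma 3 to the $2k$ literals of $k$ Boolean variables shows what an improvement would entail. A running time of $(K/\gamma)^{O(\gamma^{-\alpha})}$ would learn disjunctions agnostically, to constant excess error, in time $2^{\tilde O(k^\alpha)}$. The best bound we know for that problem has $\alpha=1/3$ (Diakonikolas, Kane, and Ren 2025).

Theorem 3 covers ordinary and balanced error. It does not cover macro-F1, where even a constant ratio meets an obstacle.

**Proposition 2.** *Let $F$ denote macro-F1. Suppose that a learner running in time $\operatorname{poly}(K,1/\varepsilon)$ always achieves*
$$\mathbb E[1-F(\hat g)]\le C\inf_\tau\,[1-F(g_\tau)]+\varepsilon$$
*for a constant $C$. Then disjunctions on $[n]$ can be learned to expected error $4C\cdot\mathrm{OPT}+\varepsilon$ in time $\operatorname{poly}(n,1/\varepsilon)$, where $\mathrm{OPT}$ is the error of the best disjunction.*

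For comparison, the polynomial-time algorithm of Awasthi, Blum, and Sheffet (2010) has ratio $O(n^{1/3+\delta})$.

## Conclusion

Good thresholds are hard to find even when AUC$_\mu$ is perfect. Nevertheless, their error can be matched within any fixed factor above one in polynomial time, provided the decision function is allowed a different form. The scheme is a complexity result, and its constants are too large for direct use. Its optimal exponent, and the approximability of macro-F1 by unrestricted decision functions, remain open.

## Appendices

### Proof of Proposition 1

If a rule is correct on $(x,i)$ and $(x',j)$ with $i<j$, then $d_{ij}(x)\ge\theta_{ij}>d_{ij}(x')$. Conversely, suppose that all margins are positive. Let $\theta_{ij}$ be the minimum of $d_{ij}$ over the examples of class $i$, or $+\infty$ if there are none. Then every example's label wins all its comparisons. ∎

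### Proof of Theorem 1

For a loopless digraph $H$ on $[K]$, let $\alpha(H)$ be the largest size of a vertex set inducing no directed cycle. A pair of opposite arcs, called a *digon*, counts as a cycle. We use two known results, valid for every small $\delta'>0$.

- It is NP-hard to distinguish $\alpha(H)\ge K^{1-\delta'}$ from $\alpha(H)\le K^{\delta'}$. This is the independent set gap of Zuckerman (2007), with edges replaced by digons.
- Under the Unique Games Conjecture, it is NP-hard to distinguish $\alpha(H)\ge(1-\delta')K$ from $\alpha(H)\le\delta'K$ (Svensson 2013).

**Construction.** Number the digons $1,2,\dots$. If $\{i<j\}$ is the $s$-th digon, put $W_{ij}=1+K2^s$ and $W_{ji}=1-K2^s$. For every arc $i\to j$ outside a digon, put $W_{ij}=-1$. Set all other off-diagonal entries to $2K$. These numbers have polynomial bit length.

Give $x_i$ the label $i$ and the scores $f^i(x_i)=0$ and $f^j(x_i)=-W_{ij}$ for $j\neq i$. Every margin is $W_{ij}+W_{ji}>0$, so AUC$_\mu=1$. Classifying $x_i$ correctly requires $\tau_j-\tau_i\le W_{ij}$ for all $j\ne i$, and strict inequalities suffice.

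**Lower bound.** Take an acyclic set in topological order. Give its $s$-th vertex the threshold $-2s$, and give all other classes sufficiently negative thresholds. Every example in the set is then classified correctly.

**Upper bound.** Let $V$ be the set classified correctly by some $\tau$. Summing the inequalities along a cycle shows that $V$ contains no cycle of negative $W$-weight, as in Rochet (1987).

Suppose that the digons within $V$ contained an undirected cycle of length at least three. A signed sum of distinct numbers $K2^s$ has absolute value at least $2K$. One orientation of the cycle would therefore have weight at most $K-2K<0$. Hence these digons form a forest, and some subset of at least half of $V$ contains no digon. All arcs in that subset have weight $-1$, so it is acyclic. Thus $|V|\le2\alpha(H)$.

The best accuracy therefore lies between $\alpha(H)/K$ and $2\alpha(H)/K$.

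**Macro-F1.** Classes outside $V$ have F1 equal to zero. A class in $V$ that is predicted $n_i\ge1$ times has F1 equal to $2/(1+n_i)\ge1/n_i$. Since $\sum_in_i\le K$, Cauchy–Schwarz gives
$$(|V|/K)^2\le F(g_\tau)\le|V|/K.$$
Taking $\delta'=\delta/3$ and $K$ large proves both statements. ∎

### Proof of Lemma 1

Let $S=\{i:u_i\le h\}$ and $s=\sum_{i\in S}p_i$. We may assume $s>0$. Each pair within $S$ has exactly one loser, so
$$hs\ge\sum_{i\in S}p_iu_i\ge\sum_{\{i,j\}\subseteq S}p_ip_j=\frac12\Big(s^2-\sum_{i\in S}p_i^2\Big)\ge\frac{s(s-m)}2 .$$
Divide by $s$. ∎

### Proof of Lemma 2

**The polynomial.** Let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. Define the Jackson kernel
$$\varphi(u)=\left(\frac{1-\mathsf T_r(1-2u)}{2r^2u}\right)^2 ,$$
a polynomial of degree $2r-2$. Substituting $u=\sin^2\omega$ gives $\varphi(u)=\big(\sin(r\omega)/(r\sin\omega)\big)^4$. Hence
$$\varphi(0)=1,\qquad0\le\varphi(u)\le\min\{1,(r^2u)^{-2}\}\quad\text{for }0<u\le1 .$$
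By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf T_r(1-2u)$ sum to at most $7^r$. Those of $\varphi$ therefore sum to at most $\Lambda=49^r/(4r^4)$.

**Case $m\le1/2$.** Put $q_i=\varphi(u_i)$. Then (1) holds. If $q_i>s>0$, then $u_i\le1/(r^2\sqrt s)$. By Lemma 1,
$$\sum_ip_iq_i=\int_0^1\sum_{i:\,q_i>s}p_i\,ds\le\int_0^1\Big(m+\frac2{r^2\sqrt s}\Big)ds=m+\frac4{r^2}\le m+\beta(1-m).$$
This is (2).

**Case $m>1/2$.** Let $b$ be the mode of $p$. Put $q_b=1-u_b/m$, and $q_i=A_{bi}$ for $i\ne b$. These numbers are nonnegative because $u_b\le1-m<m$. A candidate that beats all others has $q_i=1$, so (1) holds. Moreover,
$$\sum_ip_iq_i=(m-u_b)+u_b=m,$$
which implies (2).

**Linearization.** In both cases,
$$q_i=\sum_{k=0}^{2r}c_{ik}\langle a,v_i\rangle^k ,$$
where $v_i$ is either $\sum_{j\ne i}p_j\psi_{t,ij}$ or $\psi_{t,bi}$. Neither $v_i$ nor the coefficients depend on $a$. Also, $\|v_i\|\le1$ and $\sum_k|c_{ik}|\le\max\{\Lambda,3\}=\Lambda$. Define
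$$w_a=\frac1{\sqrt{2r+1}}\bigoplus_{k=0}^{2r}(a/R)^{\otimes k},\qquad\Psi_i(p)=\sqrt{2r+1}\,\bigoplus_{k=0}^{2r}c_{ik}R^kv_i^{\otimes k}.$$
Then $\langle w_a,\Psi_i(p)\rangle=q_i$ and $\|w_a\|\le1$, while
$$\|\Psi_i(p)\|\le\sqrt{2r+1}\,\Lambda R^{2r}\le B.$$
Inner products are computed from $\langle v^{\otimes k},v'^{\otimes k}\rangle=\langle v,v'\rangle^k$. ∎

### Proof of Theorem 2

For round $t$, write
$$\ell_t=\frac1J\sum_l\mathbb I(b_l\ne y_t),\qquad\nu_t=\frac1J\sum_l\big(1-p^l_{b_l}\big).$$

**Inner loop.** We use the regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). For any $J$ gain vectors on at most $K$ experts with entries in an interval of length $3B$, our rate $\eta$ gives average regret at most $3B\sqrt{\ln K/(2J)}$. The bound is deterministic, so the gains may depend on $p^l$.

Our gains lie in $[-B,B+1]$, and our choice of $J$ makes the bound at most $1/T$. Comparing with the candidate $y_t$ gives
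$$\langle w_t,z_t\rangle+(1-2\beta)(\ell_t-\nu_t)\le1/T.\tag{3}$$

**Certificate.** By (1), $q_{y_t}\ge1-\ell_t^a$ for every forecast. Subtracting (2) and averaging over $l$ gives
$$\langle w_a,z_t\rangle\ge(1-\beta)\nu_t-\ell_t^a .$$
Together with (3), this yields
$$(1-2\beta)\ell_t+\beta\nu_t\le\ell_t^a+\langle w_a-w_t,z_t\rangle+1/T.\tag{4}$$

**Outer loop.** The $l$-th summand of $z_t$ equals $\sum_{i\ne y_t}p_i^l\big(\Psi_{y_t}(p^l)-\Psi_i(p^l)\big)$. Its squared norm is thus at most $4B^2(1-p^l_{y_t})$. Since
$$1-p^l_{y_t}\le\mathbb I(b_l\ne y_t)+1-p^l_{b_l},$$
convexity gives $\|z_t\|^2\le4B^2(\ell_t+\nu_t)$.

Let $\lambda=\beta/(2B^2)$. Projection onto the unit ball does not increase the distance to $w_a$. Hence, as in Zinkevich (2003),
$$\|w_{t+1}-w_a\|^2\le\|w_t-w_a\|^2-2\lambda\langle w_a-w_t,z_t\rangle+\lambda^2\|z_t\|^2 .$$
Summing over $t$,
$$\sum_t\langle w_a-w_t,z_t\rangle\le\frac{B^2}\beta+\beta\sum_t(\ell_t+\nu_t).\tag{5}$$

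**Combination.** Sum (4) and insert (5). The terms $\nu_t$ cancel, leaving
$$(1-3\beta)\sum_t\ell_t\le\sum_t\ell_t^a+\frac{r^2B^2}8+1 .$$
Since $3\beta\le\gamma/2$, we have $(1-3\beta)^{-1}\le1+\gamma\le2$. The mistake bound follows.

Each $w_t$ is a linear combination of at most $TJK$ vectors $\Psi$. We store its coefficients and compute all inner products and norms by Lemma 2. This gives the running time. ∎

### Proof of Corollary 1

Let $\psi_{t,ij}$ be the standard basis vector indexed by the ordered pair of actions $(i,j)$. A ranking defines a referee with $a_{(i,j)}=\mathbb I(j\text{ precedes }i)$, whose norm is at most $M$. Apply Theorem 2 with $R=M$. ∎

### Proof of Theorem 3

Fix a pairwise rule $\theta$, with error $e$.

**Discretization.** Draw $N_0=\lceil2K^2/\varepsilon\rceil$ examples. For $i<j$, let $\theta'_{ij}$ be the smallest sampled value of $d_{ij}$ that is at least $\theta_{ij}$, or $+\infty$ if there is none.

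On a fresh example, the two rules disagree on $\{i,j\}$ only if its value of $d_{ij}$ lies in $[\theta_{ij},\theta'_{ij})$. In that case it is the unique smallest of the $N_0+1$ values that are at least $\theta_{ij}$. By exchangeability, this has probability at most $1/(N_0+1)$. A union bound over pairs shows that the expected error of $\theta'$ is at most $e+\varepsilon/4$.

**Features.** For $i<j$, let the *code* $\kappa_{ij}(x)=\kappa_{ji}(x)$ be the number of sampled values of $d_{ij}$ that are at most $d_{ij}(x)$. Let $L$ be the least integer with $2^{L-1}>N_0$. Each code lies in exactly $L$ dyadic subintervals of $\{0,\dots,2^{L-1}-1\}$. Use one coordinate for each triple $(i,j,I)$, with $i\neq j$ and $I$ dyadic, and set
$$\psi_{ij}(x)=L^{-1/2}\sum_{I\ni\kappa_{ij}(x)}\mathbf e_{(i,j,I)} .$$
These are unit vectors, and they do not depend on $\theta$.

Under $\theta'$, the class $j$ beats $i$ exactly when the code lies in a certain prefix or suffix of the range. Such a set is a disjoint union of at most $L$ dyadic intervals. Give $a$ the value $\sqrt L$ on the corresponding coordinates, and zero elsewhere. Then $a$ is a referee that implements $\theta'$, and $\|a\|\le KL$.

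**Online-to-batch conversion.** Run the algorithm with $R=KL$ on $T=\lceil2r^2B^2/\varepsilon\rceil$ fresh examples. Given the first sample, $w_t$ is independent of the $t$-th example. Theorem 2 therefore gives
$$\mathbb E\operatorname{err}(\hat g)=\frac1T\sum_t\mathbb E\ell_t\le(1+\gamma)\Big(e+\frac\varepsilon4\Big)+\frac\varepsilon2\le(1+\gamma)e+\varepsilon .$$
The learner does not depend on $\theta$, so we may take the infimum over $\theta$.

Finally, $L=O(\log(K/\varepsilon))$, $B=(7KL)^{2r}$ and $D=O(K^2N_0)$. This gives the stated bounds on $N=N_0+T$ and on the running time. ∎

### Proof of Lemma 3

Use the classes $0,1,\dots,n$. Given an example $(S,b)$, assign the score $0$ to class $0$, the score $1$ to the classes in $S$, and the score $-1$ to the rest.

If $b=1$, keep the example and give it a uniform label from $S$. If $b=0$, keep it with probability $1/k$ and give it the label $0$. Let $Z\in[1/k,1]$ be the probability of keeping an example.

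On the kept examples, a classifier $g$ has accuracy
$$\frac{\mathbb P(b=0,\,g=0)+\mathbb P(b=1,\,g\in S)}{kZ}\le\frac{\mathbb P\big(\mathbb I(g\ne0)=b\big)}{kZ},$$
where the probabilities refer to the original distribution.

For a disjunction $U$, take $\tau_j=0$ on $U\cup\{0\}$ and $\tau_j=-2$ elsewhere. Then $g_\tau$ predicts a member of $S\cap U$ if there is one, and $0$ otherwise. So $\mathbb I(g_\tau\ne0)$ is the disjunction, and equality holds above. It follows that $\mathbb I(\hat g\ne0)$ has expected excess error at most $kZ\xi\le k\xi$. ∎

### Proof of Theorem 4

Take as universe the $2n$ literals $(i,s)$ with $s=\pm1$. Turn an equation $(i_1,\dots,i_k,\sigma)$ into an example as follows. Draw a fair bit $b$. If $b=1$, draw the signs $s_1,\dots,s_k$ uniformly. If $b=0$, draw them uniformly subject to $\prod_l(-s_l)=\sigma$. Output the set $S=\{(i_l,s_l):l\le k\}$ with label $b$.

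If $\sigma$ is uniform, then $b$ is independent of $S$. Every predictor then has accuracy $1/2$.

In the planted case, let $U=\{(i,z_i):i\in[n]\}$. The event $S\cap U=\emptyset$ has probability $2^{-k}$ given $b=1$, and $\frac34\cdot2^{1-k}$ given $b=0$. The disjunction $U$ therefore has accuracy $\frac12+\frac14 2^{-k}$.

The assumed learner satisfies Lemma 3 with $\xi=\gamma+\varepsilon\le2^{-k}/(8k)$. It thus yields expected accuracy at least $\frac12+\frac182^{-k}$. Since $K=2n+1$ and $k$ is fixed, $n^{ck}$ equations supply its sample with probability $1-o(1)$. Testing the prediction on one reserved example distinguishes the two cases with constant advantage. This contradicts Assumption 1. ∎

### Proof of Proposition 2

Mix the given distribution equally with the single example $(\emptyset,0)$. The best disjunction now has error $e=\mathrm{OPT}/2$, and $\mathbb P(b=0)\ge1/2$. The error of any predictor on the original distribution is at most twice its error on the mixture.

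Use $n$ auxiliary classes, identified with $[n]$, and $M\ge n$ target classes, so that $K=n+M$. For each example $(S,b)$, draw a uniform target $c$. Give $c$ the score $0$, the members of $S$ the score $1$, and all other classes the score $-1$. The label is $c$ if $b=0$, and a uniform auxiliary class otherwise.

For a classifier $g$, let $e_c$ be the error of the binary predictor $\mathbb I(g(S,c)\ne c)$. Suppose first that $g$ predicts $c$ only on examples with target $c$. Then the F1 score of that class satisfies
$$1-F_c=\frac{e_c}{\mathbb P(b=0)+\mathbb P(g(S,c)=c)}\in[e_c/2,\,2e_c].$$
Further predictions of $c$ can only lower $F_c$. So $e_c\le2(1-F_c)$ for every $g$.

Now set the threshold to $0$ on the targets and on the best disjunction, and to $-2$ elsewhere. This rule predicts a target only on that target's own examples, and it has $e_c=e$ for every $c$. Hence $1-F(g_\tau)\le(2eM+n)/K$.

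Apply the learner with accuracy parameter $\varepsilon'$, and use the binary predictor of a uniformly random target. Its expected error on the mixture is at most
$$\frac{2K}M\,\mathbb E[1-F(\hat g)]\le4Ce+\frac{2Cn}M+4\varepsilon' .$$
Take $M=n+\lceil8Cn/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/16$. Doubling the bound gives $4C\cdot\mathrm{OPT}+\varepsilon$. ∎
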